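\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{\mathbf{KL}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Mean-field approximation and sequential rounding:\\ a proof from the chain rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field approximation estimates the free energy of an Ising model by optimizing over product distributions. Jain, Koehler and Risteski proved that its error is at most $3n^{2/3}\|J\|_F^{2/3}$ for every model with $n$ spins and interaction matrix $J$. We prove this theorem in a few lines, with a smaller constant, from the chain rule for entropy and the Cauchy--Schwarz inequality. The idea is to replace each spin by its conditional mean given the preceding spins. This rounding preserves entropy \emph{exactly} on average, and its errors are orthogonal. The same lines give Augeri's stronger bound $O(\sqrt n\|J\|_F)$, with constant $1/\sqrt2$.

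We then give two further uses of the rounding. One is the bound $2\|J\|_F^2\log(e+n/\|J\|_F^2)$, which answers a question of Jain, Koehler and Risteski. The other is a short proof of their theorem for order $k$ Markov random fields.
\end{abstract}

\section{Introduction}
Let $J$ be a real symmetric $n\times n$ matrix with zero diagonal, and let $h\in\R^n$. The \emph{Ising model} with interactions $J$ and external field $h$ is the distribution on $\{\pm1\}^n$ given by
\[
P(x):=\frac{e^{f(x)}}{Z},\qquad f(x):=\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i .
\]
We call $P$ the \emph{Gibbs measure} and $\F:=\log Z$ the \emph{free energy}. Taking expectations in $\log P(X)=f(X)-\F$ splits the free energy into an energy and an entropy:
\begin{equation}\label{eqn:gibbs}
\F=\E f(X)+H(X),\qquad X\sim P.
\end{equation}

Since $Z$ is a sum of $2^n$ terms, one usually has to settle for an estimate of $\F$. The \emph{mean-field approximation} evaluates the right side of \eqref{eqn:gibbs} on product distributions and keeps the largest value. The product distribution with mean $x\in[-1,1]^n$ has energy $f(x)$ and entropy $s(x):=\sum_iH\big(\frac{1+x_i}{2}\big)$, where $H(p)$ is the binary entropy function. This leads to the \emph{variational free energy}
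\[
\F^*:=\max_{x\in[-1,1]^n}\big[f(x)+s(x)\big].
\]
The difference $\F-\F^*$ equals the minimum of $\KL(\nu\|P)$ over product distributions $\nu$, so it is nonnegative. The main theorem of Jain, Koehler and Risteski \cite[Theorem 1.1]{JKR} states that
\begin{equation}\label{eqn:jkr}
\F-\F^*\le 3n^{2/3}\|J\|_F^{2/3},\qquad\text{where }\|J\|_F^2:=\sum_{i,j}J_{ij}^2 .
\end{equation}

Our purpose is to give a simpler proof of \eqref{eqn:jkr}. That proof is the first item below. The other two are further applications of the method, and the first does not depend on them.

\begin{enumerate}
\item \textbf{A short proof of the mean-field bound.} We draw $X$ from the Gibbs measure and output the product distribution with means $\E[X_i\mid X_1,\dots,X_{i-1}]$. We call this \emph{sequential rounding}. A direct computation gives the following.

\begin{theorem}\label{thm:main}
Every Ising model on $n$ spins, with any external field, satisfies
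\[
\F-\F^*\le\min\Big\{\sqrt{n/2}\,\|J\|_F,\ n\log2\Big\}\le0.71\,n^{2/3}\|J\|_F^{2/3}.
\]
\end{theorem}

The whole proof is at the start of Section~\ref{s:proof}. The order of magnitude $\sqrt n\|J\|_F$ was first obtained by Augeri \cite{Aug21}; what we add is the argument and the explicit constant.

\item \textbf{The optimal exponent.} The first open problem of \cite{JKR} asks for the supremum of those $\alpha\in[0,1]$ for which the error is always $O(n^{1-\alpha}\|J\|_F^{2\alpha})$. The bound \eqref{eqn:jkr} has $\alpha=1/3$ and Augeri's has $\alpha=1/2$. The next theorem, proved in Section~\ref{s:aside}, shows that the supremum is $1$.

\begin{theorem}\label{thm:exponent}
Every Ising model on $n$ spins with $J\ne0$, and with any external field, satisfies
\[
\F-\F^*\le2\|J\|_F^2\log\Big(e+\frac{n}{\|J\|_F^2}\Big).
\]
\end{theorem}

\item \textbf{Extension to $k$-MRFs.} Sequential rounding also yields the bound of \cite[Theorem 6.2]{JKR} for Markov random fields of any order over any finite alphabet, with the constant $3$ replaced by $2^{1/3}$. See Section~\ref{s:mrf}.
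\end{enumerate}

\section{Background and related work}
\subsection{Earlier proofs of the mean-field bound}
Building on the work of Chatterjee and Dembo \cite{CD}, Basak and Mukherjee \cite{BM} showed that the error is $o(n)$ when $\|J\|_F^2=o(n)$. Jain, Koehler and Mossel \cite{JKM} used the weak regularity lemma to prove \eqref{eqn:jkr} up to a logarithmic factor. We know of three earlier routes to the bound without the logarithm.

\begin{itemize}
\item \emph{Correlation rounding.} The proof in \cite{JKR} rests on the correlation rounding theorem, or pinning lemma \cite{Mon,BRS,RT}. This supplies at most $\ell$ spins such that, after conditioning on them, the average mutual information between two spins is $O(1/\ell)$. Pinsker's inequality turns information into covariance, and subadditivity of entropy allows the passage to a product distribution. Finally $\ell$ is tuned to balance the loss in entropy against the loss in energy.

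\item \emph{Gaussian localization.} Eldan \cite{Eld20} decomposes the Gibbs measure by stochastic localization and obtains bounds in all Schatten norms. El Alaoui and Montanari \cite{EM} gave an elementary construction of the decomposition by conditioning on a noisy Gaussian observation of the spins. On this route one bounds the information in the observation and the posterior covariance, and then balances the two over the spectrum of $J$.

\item \emph{Gradient complexity.} Augeri recovered the order of \eqref{eqn:jkr} from a general nonlinear large deviation bound and Sudakov minoration \cite{Aug20}. She then proved the bound $O(\sqrt n\|J\|_F)$ using a transportation-entropy inequality, its dual form, and an integrability estimate for Bernoulli processes \cite{Aug21}.
\end{itemize}

Each route passes through a general theorem that has other uses. Our proof has no such intermediate theorem. It needs no auxiliary randomness, no inequality comparing information with distance, and no spectral theory. As no entropy is lost, there is also no parameter to tune.

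\subsection{Sequential conditioning}
Exposing coordinates one at a time is a classical device. It underlies Marton's proof of transportation inequalities \cite{Mar}, and hence the tensorization step in \cite{Aug21}. It also appears, combined with pinning, in recent work on lower tails \cite{KP}. Our vector of conditional means is a discrete counterpart of the F\"ollmer drift, which represents relative entropy exactly in Gaussian space (see \cite{Leh}) and which Eldan applied to mean-field questions in \cite{Eld18}. Our observation is that this vector can be substituted directly into the mean-field objective. We have not found this argument in the literature.

\subsection{Bounds of order $\|J\|_F^2$}
Lacker, Mukherjee and Yeung \cite{LMY} proved bounds of this order for strongly log-concave continuous models. Lin \cite{Lin} gives such a bound for Ising models whose interaction matrix has sufficiently small operator norm. For models of low rank, \cite{Eld20} gives an error logarithmic in $n$.

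Besides sequential rounding, our proof of Theorem~\ref{thm:exponent} uses three known ideas. We remove the large positive eigenvalues by a Hubbard--Stratonovich transform, as Koehler, Lee and Risteski do \cite{KLR}. We bound the entropy this costs as in \cite{Eld20,EM}. We control the local fields by conditional centering and contraction, in the spirit of \cite{Cha,LDM}.

\section{Technical tools}
Logarithms are natural. We write $X_{<i}=(X_1,\dots,X_{i-1})$ and $X_S=(X_i)_{i\in S}$, and $X_{\sim i}$ denotes all coordinates except the $i$th. The only fact about entropy needed for Theorem~\ref{thm:main} is the \emph{chain rule}
\[
H(X)=\sum_{i=1}^nH(X_i\mid X_{<i}),
\]
which is the expected logarithm of the factorization $P(x)=\prod_iP(x_i\mid x_{<i})$.

The two further applications also use the chain rule for mutual information, the joint convexity of $\KL$, and the following textbook inequalities \cite{CT}.
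\begin{itemize}
\item \emph{Gaussian channel bound.} If $G$ is a standard Gaussian vector in $\R^r$ independent of the random vector $U$, then $I(U;U+G)\le\frac12\sum_{a=1}^r\log(1+\E U_a^2)$.
\item \emph{Pinsker's inequality.} For distributions $\mu,\rho$ and a function $g$ on a finite set, $|\E_\mu g-\E_\rho g|\le\|g\|_\infty\sqrt{2\KL(\mu\|\rho)}$.
\end{itemize}

\section{Mean-field approximation via sequential rounding: proof of Theorem~\ref{thm:main}}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X\sim P$, and define the random point $M\in[-1,1]^n$ by
\[
M_i:=\E[X_i\mid X_{<i}].
\]
Given $X_{<i}$, the spin $X_i$ equals $1$ with probability $(1+M_i)/2$, so the chain rule reads $H(X)=\E s(M)$. Since $f(M)+s(M)\le\F^*$ for every outcome, \eqref{eqn:gibbs} gives
\[
\F-\F^*\le\E[f(X)-f(M)].
\]
Conditioning on $X_{<j}$ shows that $\E X_j=\E M_j$, and that $\E[X_iX_j]=\E[X_iM_j]$ for $i<j$. Hence
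\[
\E[f(X)-f(M)]=\sum_j\E[M_jS_j],\qquad\text{where }S_j:=\sum_{i<j}J_{ij}(X_i-M_i).
\]
The variables $X_i-M_i$ are martingale differences, so they are orthogonal, and $\E(X_i-M_i)^2=1-\E M_i^2\le1$. Therefore $\sum_j\E S_j^2\le\sum_{i<j}J_{ij}^2=\|J\|_F^2/2$. By the Cauchy--Schwarz inequality,
\[
\F-\F^*\le\Big(\sum_j\E M_j^2\Big)^{1/2}\Big(\sum_j\E S_j^2\Big)^{1/2}\le\sqrt{n/2}\,\|J\|_F .
\]
Bounding $Z$ by $2^n$ times its largest term also gives $\F\le n\log2+\F^*$. The last inequality of the theorem follows from $\min\{a,b\}\le a^{2/3}b^{1/3}$ and $(\frac12\log2)^{1/3}<0.71$.
\end{proof}

\subsection{Aside: local fields and the optimal exponent}\label{s:aside}
The proof above is wasteful when the $M_j$ are nearly deterministic. Since $\E S_j=0$, we may center $M_j$ before applying Cauchy--Schwarz, which replaces $\E M_j^2$ by $\Var(M_j)$. Put $T_j:=\E[X_j\mid X_{\sim j}]$. Then $M_j=\E[T_j\mid X_{<j}]$, so $\Var(M_j)\le\Var(T_j)$. Moreover, the assumption $X\sim P$ was used only in \eqref{eqn:gibbs}. Thus \emph{every} random vector $X\in\{\pm1\}^n$ satisfies
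\begin{equation}\label{eqn:refined}
\E f(X)+H(X)\le\F^*+\|J\|_F\sqrt{V/2},\qquad V:=\sum_j\Var(T_j).
\end{equation}
We first bound $V$ for models with no large positive eigenvalue.

\begin{lemma}\label{lem:variance}
Let $K$ be a symmetric matrix, with arbitrary diagonal, whose eigenvalues are at most $1/2$. Let $b\in\R^n$, and let $X\in\{\pm1\}^n$ have law proportional to $\exp(\frac12x^TKx+b\cdot x)$. Then $V\le4\|K\|_F^2$.
\end{lemma}
\begin{proof}
Here $T_i=\tanh(L_i)$, where $L_i:=b_i+\sum_{j\ne i}K_{ij}X_j$ is the local field. As $\tanh$ is increasing and $1$-Lipschitz, $(\tanh u-\tanh v)^2\le(\tanh u-\tanh v)(u-v)$. Applying this to two independent copies of $L_i$ gives
\[
\Var(T_i)\le\Cov(T_i,L_i)=\sum_{j\ne i}K_{ij}\Cov(T_i,X_j).
\]
For $j\ne i$, write $T_i=A+BX_j$ with $A$ and $B$ functions of $X_{\sim j}$. The Lipschitz property gives $|B|\le|K_{ij}|$. Conditioning on $X_{\sim j}$, we find
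\[
|\Cov(T_i,X_j)-\Cov(T_i,T_j)|=\big|\E[T_i(X_j-T_j)]\big|=\big|\E[B(1-T_j^2)]\big|\le|K_{ij}|.
\]
Summing over $i$,
\[
V\le\tr\big(K\Cov(T)\big)-\sum_iK_{ii}\Var(T_i)+\sum_{i\ne j}K_{ij}^2 .
\]
The trace is at most $V/2$ by the assumption on $K$. Since $\Var(T_i)\le1$, we also have $-K_{ii}\Var(T_i)\le K_{ii}^2+\frac14\Var(T_i)$. Thus $V\le\frac34V+\|K\|_F^2$.
\end{proof}

A general model is reduced to this case by observing its large eigendirections through noise.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $J$ exceeding $1/2$, with orthonormal eigenvectors $u_1,\dots,u_r$. Note that $r\le4\|J\|_F^2$. Let $X\sim P$, and set $W_a:=\sqrt{\lambda_a}\,u_a\cdot X+G_a$, where $G\in\R^r$ is an independent standard Gaussian vector. By Bayes' rule, the law of $X$ given $W$ has the form in Lemma~\ref{lem:variance}, with
\[
K=J-\sum_a\lambda_au_au_a^T,\qquad b=h+\sum_a\sqrt{\lambda_a}\,W_au_a ,
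\]
and $\|K\|_F\le\|J\|_F$. Apply \eqref{eqn:refined}, with the original $f$, to each of these conditional laws and average over $W$. This gives
\[
\F=\E f(X)+H(X\mid W)+I(X;W)\le\F^*+\sqrt2\,\|J\|_F^2+I(X;W).
\]
If $r=0$, the last term vanishes and we are done. Otherwise let $\sigma_a:=\E(u_a\cdot X)^2$, so that $\sum_a\sigma_a\le n$. We have $1+\lambda_a\sigma_a\le2\lambda_a(1+\sigma_a/2)$ and $\log(2\lambda_a)\le2\lambda_a-1\le\lambda_a^2$. The Gaussian channel bound and Jensen's inequality now give
\begin{align*}
I(X;W)\le\frac12\sum_a\log(1+\lambda_a\sigma_a)
&\le\frac12\|J\|_F^2+\frac r2\log\Big(1+\frac n{2r}\Big)\\
&\le\frac12\|J\|_F^2+2\|J\|_F^2\log\Big(1+\frac n{8\|J\|_F^2}\Big),
\end{align*}
where the last step uses that $r\log(1+n/(2r))$ increases with $r$. To finish, note that $\sqrt2+\frac12<2$ and that $1+\log(1+t/8)\le\log(e+t)$ for $t\ge0$.
\end{proof}

\begin{remark}
Fix $\alpha\in[0,1)$. Theorem~\ref{thm:exponent} gives $\F-\F^*=O_\alpha(n^{1-\alpha}\|J\|_F^{2\alpha})$ when $\|J\|_F^2\le n$, and the bound $n\log2$ gives the same otherwise. The endpoint $\alpha=1$ fails for the critical Curie--Weiss model, an example already discussed in \cite{JKR,Eld20}. There $h=0$ and $J_{ij}=1/n$ for $i\ne j$, so $\|J\|_F\le1$. From $f(x)\le\|x\|_2^2/2$ and $s(x)\le n\log2-\|x\|_2^2/2$ we get $\F^*=n\log2$. Hence $e^{\F-\F^*}=e^{-1/2}\,\E\exp\big((\sum_i\varepsilon_i)^2/(2n)\big)$ for independent uniform signs $\varepsilon_i$. This tends to infinity by the central limit theorem and Fatou's lemma.
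\end{remark}

\section{Sequential rounding for $k$-MRFs}\label{s:mrf}
We now allow interactions of higher order and larger alphabets. The rounding is unchanged, and the chain rule for mutual information takes the place of orthogonality.

\begin{definition}
Let $\Sigma$ be an alphabet of size $q$. A \emph{$k$-MRF} is a distribution on $\Sigma^n$ of the form $P(x)=e^{f(x)}/Z$ with
\[
f(x)=\sum_{E\in\binom{[n]}k}f_E(x_E)+\sum_ih_i(x_i).
\]
We set $\F:=\log Z$ and $\F^*:=\max_\nu[\E_\nu f+H(\nu)]$, the maximum being over product distributions. In this section, following \cite{JKR}, $\|J\|_F^2$ stands for $\sum_E\|f_E\|_\infty^2$.
\end{definition}

\begin{theorem}\label{thm:mrf}
Every $k$-MRF on $\Sigma^n$ satisfies
\[
\F-\F^*\le\min\left\{\sqrt{2(k-1)\tbinom n{k-1}\log q}\;\|J\|_F,\ n\log q\right\}
\le2^{1/3}\Big(\frac{k\log q}{\sqrt{k!}}\,n^{k/2}\|J\|_F\Big)^{2/3}.
\]
\end{theorem}

For a random $X\in\Sigma^n$, let $p_i:=\Law(X_i\mid X_{<i})$ and $\nu_X:=p_1\times\dots\times p_n$. Given $X$, draw $Y$ from $\nu_X$. The following lemma replaces the higher-order correlation rounding theorem of \cite{MR}, on which the proof in \cite{JKR} relies.

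\begin{lemma}\label{lem:marginals}
For every law of $X$,
\[
\sum_{E\in\binom{[n]}k}\KL\big(\Law(X_E)\,\|\,\Law(Y_E)\big)\le(k-1)\binom n{k-1}\log q .
\]
\end{lemma}
\begin{proof}
For $E\subseteq[n]$ and $i\in[n]$, put
\[
D_i(E):=\E\KL\big(\Law(X_E\mid X_{<i})\,\|\,\Law(Y_E\mid X_{<i})\big).
\]
By joint convexity of $\KL$, this is nondecreasing in $i$. Also $D_i(\emptyset)=0$, and $D_1(E)$ is the divergence we want to bound.

Let $i=\min E$ and $E'=E\setminus\{i\}$. Given $X_{<i}$, the distribution $p_i$ is fixed. Thus, conditionally, $X_i$ and $Y_i$ both have law $p_i$, and $Y_i$ is independent of $Y_{E'}$. The identity $\KL(\Law(A,B)\|\Law(A)\times\rho)=I(A;B)+\KL(\Law(B)\|\rho)$ therefore gives
\[
D_i(E)=I(X_i;X_{E'}\mid X_{<i})+D_i(E').
\]
If $E'$ is nonempty, bound $D_i(E')$ by $D_{\min E'}(E')$ and repeat. We obtain
\[
D_1(E)\le\sum_{i\in E}I(X_i;X_{E\cap(i,n]}\mid X_{<i})=\sum_{i\in E}I(X_i;X_{E\setminus\{i\}}\mid X_{<i}).
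\]
Sum over all $E$ of size $k$, and group the terms by $R=E\setminus\{i\}$. By the chain rule, each of the $\binom n{k-1}$ sets $R$ contributes at most
\[
\sum_{i=1}^nI(X_i;X_R\mid X_{<i})=I(X;X_R)=H(X_R)\le(k-1)\log q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
Take $X\sim P$. The chain rule gives $H(X)=\E H(\nu_X)$, so as before $\F-\F^*\le\E f(X)-\E f(Y)$. The terms $h_i$ cancel because $X_i$ and $Y_i$ have the same law. By Pinsker's inequality, Cauchy--Schwarz and Lemma~\ref{lem:marginals},
\[
\F-\F^*\le\sum_E\|f_E\|_\infty\sqrt{2\KL\big(\Law(X_E)\|\Law(Y_E)\big)}\le\sqrt{2(k-1)\tbinom n{k-1}\log q}\;\|J\|_F .
\]
The bound $n\log q$ follows from $Z\le q^n\max_xe^{f(x)}$. The last inequality of the theorem follows from $\min\{a,b\}\le a^{2/3}b^{1/3}$ and $n(k-1)\binom n{k-1}\le k^2n^k/k!$.
\end{proof}

\section{Conclusion}
The chain rule writes the entropy of any distribution on a product space as an average of entropies of product distributions. We have shown that these same product distributions nearly preserve the energy, which is all that the mean-field bound requires. Two questions remain.
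\begin{enumerate}
\item Sequential rounding conditions on up to $n-1$ spins, so it does not apply as it stands to low-level Sherali--Adams pseudo-distributions. In particular, we have not reproved the algorithmic results of \cite{JKR}, or their lower bound for correlation rounding. Is there a version of the rounding that works for a convex relaxation?
\item The proof of Theorem~\ref{thm:exponent} uses the spectrum of $J$. For fixed $k\ge3$ and $q$, is the mean-field error of a $k$-MRF at most $n^{k-2}\|J\|_F^2$ up to logarithmic factors?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Aug20} F. Augeri. Nonlinear large deviation bounds with applications to Wigner matrices and sparse Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.} 48, 2020.
\bibitem{Aug21} F. Augeri. A transportation approach to the mean-field approximation. \emph{Probab. Theory Related Fields} 180, 2021. arXiv:1903.08021.
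\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{BM} A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. \emph{Probab. Theory Related Fields} 168, 2017.
\bibitem{Cha} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 2007.
\bibitem{CD} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299, 2016.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Second edition, Wiley, 2006.
\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022. arXiv:2109.00709.
\bibitem{Eld18} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
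\bibitem{Eld20} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020. arXiv:1811.11530.
\bibitem{JKM} V. Jain, F. Koehler and E. Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. \emph{COLT}, 2018. arXiv:1802.06126.
\bibitem{JKR} V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC}, 2019. Numbering follows arXiv:1808.07226.
\bibitem{KLR} F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{COLT}, 2022. arXiv:2202.08907.
\bibitem{KP} M. Kwan and H. T. Pham. Nonlinear lower-tail large deviations at criticality. arXiv:2610.10233, 2026.
\bibitem{LMY} D. Lacker, S. Mukherjee and L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260, 2022.
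\bibitem{LDM} S. Lee, N. Deb and S. Mukherjee. Fluctuations in random field Ising models. arXiv:2503.21152, 2025.
\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
\bibitem{Lin} D. K. Lin. A better gap bound. Online note, \url{https://web.stanford.edu/~linkewei/blog/gap_2/}.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017. arXiv:1607.02986.
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
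\end{thebibliography}

\end{document}
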